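# Non-Stationary Bandits with Auto-Regressive Rewards of Any Order: The Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series used in practice have trends, seasons and cycles, but matching regret bounds for bandits with auto-regressive (AR) rewards have been limited to first-order dynamics. We determine the optimal steady state dynamic regret, up to logarithmic factors, for every stable Gaussian AR process of any fixed order and any fixed number of arms with randomly drawn mean levels. The answer is a policy-free quantity, the *comeback index*, which measures the forecast error of an arm at the moment it narrowly regains the lead. An upper confidence bound policy built on the Kalman filter attains it, uniformly over the coefficients. Both bounds extend to ARMA processes, with an additive term of the order of the innovation variance $\sigma^2$. As consequences, the worst-case regret of order-$p$ processes is $\tilde\Theta(\sigma^{2/(2p-1)})$, and the optimal regret of a stochastic cycle is given by a formula in the continued fraction of its frequency. An exactly quarterly cycle has regret $\tilde\Theta(\sigma^2)$, while a slightly detuned one has regret $\tilde\Theta(\sigma^{4/3})$.

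## 1 Introduction

In many uses of multi-armed bandits (MAB), such as choosing a product to feature or an ad to display, the reward of each option is a time series that keeps moving whether or not it is observed. Every policy then loses a positive amount per round against the best current arm. The basic question is how this amount depends on the temporal structure.

Chen, Golrezaei and Bouneffouf (2023) study this question for AR-1 rewards. For a fixed number of arms and strong correlation, they obtain upper and lower bounds of order $\sigma^2$, up to logarithms. Their tourism application needs a seasonal AR-4 model, for which they give an algorithm without a guarantee, and they name seasonal ARIMA models as a direction for future work. Two difficulties arise beyond first order.

1. **A pull does not reveal the state.** What a policy knows depends on the whole pattern of its pulls. An arm seen in every second round may be almost unknown in the other rounds, so exploitation can leave blind spots.
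2. **The lead changes for predictable reasons.** Oscillations bring arms back to the top after long absences. How often this happens is not determined by the size of the forecast errors.

This paper resolves both difficulties for all coefficient vectors at once.

### 1.1 Main Contributions

Let $s_n$ be the standard deviation of the $n$-step forecast error of an arm. In a given round, let $\Delta$ be the margin of the leading arm, and let $G$ be the time since that arm last led. We show that

$$\Gamma=\mathbb E\big[s_G\,\mathbf 1\{\Delta\le s_G\}\big]$$

is the optimal per-round regret of every AR-$p$ bandit, up to logarithmic factors (Theorems 1 and 2). The bounds are uniform in the roots of the AR polynomial, which may be complex, repeated, or arbitrarily close to the unit circle. The upper bound is attained by an index policy with no planning. The lower bound survives, up to an additive $\sigma^2$, even if every pull reveals the arm's entire past. Blind spots therefore cost only logarithmic factors.

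We then evaluate $\Gamma$ (Theorems 3 and 4). With unit stationary variance and backshift operator $B$, we obtain the following rates.

| Reward dynamics | Optimal regret, up to logarithms |
|---|---|
| AR-1 | $\sigma^2$ |
| Seasonal polynomial $(1-\alpha B^P)^d$ | $\sigma^{2/(2d-1)}$ |
| Worst case over AR-$p$ | $\sigma^{2/(2p-1)}$ |
| AR-2 cycle of frequency $\pi/2$ | $\sigma^2$ |
| AR-2 cycle of frequency $\pi/2+\sigma^{2/3}$ | $\sigma^{4/3}$ |

The first, fourth and fifth processes have the same forecast errors at all horizons, up to constants.

The scope of the results is as follows. The arms share known coefficients. Regret is averaged over their mean levels, which are drawn from a density. The order $p$ and the number of arms $k$ are fixed, and the logarithmic factors have exponent $O(kp)$.

### 1.2 Related Work

Our problem is a restless bandit (Whittle, 1988). The closest results concern first-order dynamics. Slivkins and Upfal (2008) introduced steady state regret for Brownian rewards, and Chen et al. (2023) treated truncated AR-1 rewards. Kuhn et al. (2015) study index policies for Gaussian AR-1 arms, and Bogunovic et al. (2016) and Liu et al. (2023) bound regret under noisy first-order dynamics. The idea that near-ties force errors comes from the lower bounds of Slivkins and Upfal and of Chen et al. We use it at every forecast horizon.

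A second line of work allows richer dynamics. Grünewälder and Khaleghi (2019) give approximations for stationary mixing and Gaussian arms. Gornet and Sinopoli (2024) and Gornet et al. (2025) study linear Gaussian systems, and the latter propose a Kalman-UCB rule of the kind we analyze. Chen, Wang and Wang (2020) learn deterministic periodic means. To our knowledge, these works do not identify the order of the optimal per-round regret for higher-order processes.

A third line compares simple policies with the optimal one. Guha et al. (2010) approximate the optimal *reward* of certain restless bandits within a constant factor, which does not control regret when regret is small. Sellke and Valiant (2026) prove that Thompson sampling is 2-competitive for mistakes when arms evolve only upon being played.

We borrow two tools: the determinant argument from linear bandits (Dani et al., 2008) and Nazarov's anti-concentration inequality. The main new step is Proposition 1.

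## 2 Preliminaries

**Rewards.** There are $k\ge2$ arms. Arm $i$ has reward $R_i(t)=m_i+X_i(t)$, $t\in\mathbb Z$. The $X_i$ are independent stationary solutions of

$$\phi(B)X_i=\vartheta(B)\epsilon_i,\qquad \phi(x)=\prod_{j=1}^p(1-z_jx),\qquad \vartheta(x)=\prod_{j=1}^{p-1}(1-\zeta_jx).$$

The polynomials have real coefficients, $|z_j|<1$ and $|\zeta_j|\le1$. The innovations $\epsilon_i(t)$ are i.i.d. $N(0,\sigma^2)$. Zero values of $z_j$ and $\zeta_j$ are allowed, so all ARMA orders are covered. The **AR-$p$ case** is $\vartheta=1$. Rewards are not truncated. We normalize $\operatorname{Var}X_i(t)=1$ and assume $\sigma\le1/2$.

Write $X(t)=\sum_{j\ge0}\psi_j\epsilon(t-j)$ for a generic arm, and let $\mu$ be its spectral measure. The forecast error satisfies

$$s_n^2=\sigma^2\sum_{j<n}\psi_j^2,\qquad \sigma=s_1\le s_2\le\dots\le1.$$

**Mean levels.** The $m_i$ are i.i.d. and independent of the innovations. Their density is at most $1$ everywhere and at least $1/10$ on $[-1,1]$, and $\mathbb P(|m_i|>x)\le2e^{-x}$. The standard normal, Laplace and uniform$[-1,1]$ laws qualify.

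**Feedback structure and goal.** A policy knows the model and $m$. In round $t\ge1$ it pulls an arm $I_t$ and sees only $R_{I_t}(t)$. As in Chen et al. (2023), the benchmark uses the expected reward given the complete past, $r_i(t)=R_i(t)-\epsilon_i(t)$.

**Definition 1 (Steady state regret).** Let $\mathrm{reg}(t)=\max_ir_i(t)-r_{I_t}(t)$. For a policy $\mathcal A$, set

$$\mathrm{Reg}_{\mathcal A}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{reg}(t),\qquad \mathrm{Reg}^\star=\inf_{\mathcal A}\mathrm{Reg}_{\mathcal A}.$$

**Definition 2 (Comeback index).** The leader at time $t$ is the arm with the largest $R_i(t)$. Let $\Delta$ be the margin of the leader at time $0$ over the runner-up. Let $G\ge1$ be the least integer such that the same arm led at time $-G$. The comeback index is $\Gamma=\mathbb E[s_G\mathbf 1\{\Delta\le s_G\}]$.

By stationarity, $G$ is finite almost surely.

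**Notation.** Let $\Lambda=\log(e/\sigma)$ and $\beta=4\sqrt\Lambda$, so that $\mathbb P(|N(0,1)|>\beta)\le\sigma^8$. Positive constants $c,C$ depend only on $k$ and $p$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\approx b$ if this holds in both directions. We write $\asymp$ for equality up to constants. The *lead* of arm 1 is

$$Y(t)=R_1(t)-\max_{j\ge2}R_j(t)=m_1+Y^\circ(t),$$

where $Y^\circ$ is independent of $m_1$. The *loss* in round $t$ is $L(t)=\max_iR_i(t)-R_{I_t}(t)$.

We use two standard facts.

**(F1)** Given $m$, the history and the policy's random seed, the arms are independent. Each has the Gaussian law obtained by conditioning on its observed values, with the observation times treated as fixed. This holds because every action is a function of what was observed earlier.

**(F2)** On any window of $N$ consecutive times,

$$X_i(u)=\langle v_u,Z_i\rangle+\xi_i(u),\qquad |v_u|\le1,\qquad \operatorname{Var}\xi_i(u)\le s_N^2.$$

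Here $v_u\in\mathbb R^p$ is deterministic, the $Z_i$ are standard Gaussian vectors, and all the $Z_i$ and the processes $\xi_i$ are independent. The first term is the forecast from innovations before the window. It satisfies the AR recursion after its first $p$ values, so its rank is at most $p$.

**Lemma 1.**

(a) If $q_1,\dots,q_p\ge1$ and $Q(x)=\prod_j(1-z_j^{q_j}x^{q_j})$, then $\|Q(B)X(t)\|_2\le2^ps_{q_1+\dots+q_p}$.

(b) $s_{2n}\le Cs_n$ for all $n$.

(c) Let $\delta(\omega)$ be the distance on the circle from $\omega$ to a nonempty finite set containing the arguments of all nonzero $z_j$. Then $\mu\{\delta>1/n\}\le Cs_n^2$.

(d) Every policy satisfies $0\le\mathbb EL(t)-\mathbb E\,\mathrm{reg}(t)\le C\sigma^2$. Also, $c\sigma^2\le\Gamma\le1$.

The proof is in Appendix A. Taking all $q_j=q$ in (a) shows that the values at $t-q,t-2q,\dots,t-pq$ predict $X(t)$ with error at most $2^ps_{pq}$. Observations along such a progression leave no blind spot at $t$.

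## 3 Regret Lower Bound

**Theorem 1 (Regret Lower Bound).** *Every policy $\mathcal A$ satisfies $\mathrm{Reg}_{\mathcal A}+\sigma^2\gtrsim\Gamma$. This remains true if each pull reveals the entire past of the pulled arm. In the AR-$p$ case with ordinary feedback, every policy satisfies $\mathrm{Reg}_{\mathcal A}\gtrsim\Gamma$.*

The proof, in Appendix B, considers an arm that trails by more than about $s_n$ for $n$ rounds and then comes within that distance of the leader. A policy that pulled it during those rounds has already lost about $s_n$. A policy that did not pull it faces a near-tie with uncertainty at least $s_n$.

## 4 Algorithm Kalman-UCB

> **Algorithm 1 (Kalman-UCB).** In each round $t$:
>
> 1. For each arm, compute the posterior mean $\widehat R_i(t)$ and standard deviation $\tau_i(t)$ of $R_i(t)$.
> 2. Pull $I_t\in\arg\max_i\{\widehat R_i(t)+\beta\tau_i(t)\}$.

**Maintaining estimates.** Step 1 runs one $p$-dimensional Kalman filter per arm, and skips the measurement update when the arm is not pulled. The work per round is polynomial in $k$ and $p$.

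**Exploration.** The policy never looks ahead, alternates or restarts. Chen et al. (2023) observe over-exploration by a UCB variant in their experiments. The next theorem shows that, with exact posterior variances, optimism costs at most logarithmic factors in our model.

## 5 Regret of Algorithm Kalman-UCB

**Theorem 2.** *For every process in Section 2, Algorithm 1 satisfies $\mathrm{Reg}_{\mathrm{UCB}}\lesssim\Gamma$.*

**Corollary 1.** *For every AR-$p$ process in Section 2,*

$$\mathrm{Reg}^\star\approx\mathrm{Reg}_{\mathrm{UCB}}\approx\Gamma.$$

*For every ARMA process in Section 2, $\mathrm{Reg}^\star+\sigma^2\approx\mathrm{Reg}_{\mathrm{UCB}}+\sigma^2\approx\Gamma$.*

The implied factors involve no mixing time, root separation or observability constant.

## 6 Proof of Theorem 2

The proof has four steps. Step 1 charges regret to *exposed* rounds, where an arm is nearly tied for the lead but has not clearly led along any progression pointing at that round. Step 2 constructs a perturbation of the reward path, which we call a cap. Step 3 uses the cap to turn exposed rounds into near-records of $Y$. Step 4 compares near-records with comebacks.

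We may assume that $\sigma$ is below a small constant. Otherwise $\Gamma\ge c$ and every policy has regret at most $C$. Set

$$\lambda_n=C_1\Lambda^3s_n,$$

where $C_1\ge1$ is fixed in Step 1. Call $n\in\{1,2,4,\dots\}$ *admissible* if $n\le\sigma^{-2}$ and $\lambda_n\le1/10$. The admissible values are $1,2,4,\dots,n_\star$, and there are at most $C\Lambda$ of them. Sums and maxima over $n$ range over these values. Since $2n_\star$ is not admissible, Lemma 1(b) gives

$$1/n_\star\lesssim\sigma^2+s_{n_\star}^2/n_\star.\tag{1}$$

**Step 1: Exposed rounds.**

**Definition 3.** Round $t$ is *exposed* for arm 1 at scale $n$ if $|Y(t)|\le\lambda_n$ and, for every $1\le q\le2n$, there is $l\in\{1,\dots,p\}$ with $Y(t-lq)\le\lambda_n$. Exposure for other arms is defined symmetrically. Let $U_n$ be the probability that some $t\in(n,2n]$ is exposed for arm 1.

**Lemma 2.** *There is $\kappa\le C\sqrt\Lambda$ such that, under any policy, any $n$ consecutive rounds contain at most $C\Lambda$ rounds with $\tau_{I_t}(t)>\kappa s_n$.*

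The proof is in Appendix C. By Lemma 1(b), we may enlarge $\kappa$ so that $2^ps_{2pn}\le\kappa s_n$ for all $n$.

**Lemma 3.** $\mathrm{Reg}_{\mathrm{UCB}}\lesssim\Psi$, *where* $\Psi=\sigma^2+1/n_\star+\sum_ns_nU_n/n$.

*Proof.* Let $L_T=\sum_{t\le T}\mathbb EL(t)$ and $\tau(t)=\tau_{I_t}(t)$. Call a round *good* if $|R_i(t)-\widehat R_i(t)|\le\beta\tau_i(t)$ for all $i$. A round fails to be good with probability at most $k\sigma^8$. By Cauchy–Schwarz, such rounds contribute at most $C\sigma^4T$ to $L_T$.

In a good round, $L(t)\le2\beta\tau(t)\le2\beta$. We split the good rounds with positive loss into three groups.

* If $\tau(t)\le\kappa\sigma$, then two arms are within $2\beta\kappa\sigma$ of each other. The density of the levels is bounded, so this has probability $\lesssim\sigma$. The contribution is $\lesssim\sigma^2T$.
* If $\tau(t)>\kappa s_{2n_\star}$, Lemma 2 bounds the contribution by $\lesssim T/n_\star+1$.
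* Otherwise $\kappa s_n<\tau(t)\le\kappa s_{2n}$ for an admissible $n$. We say that $t$ has *type $n$*.

Suppose $t>2pn$ has type $n$ and, say, $I_t=1$. Then $|Y(t)|=L(t)\le C\Lambda s_n\le\lambda_n$. If $t$ is not exposed, there is $q\le2n$ with $Y(t-lq)>\lambda_n$ for all $l\le p$. Had arm 1 been pulled at all these times, Lemma 1(a) and (F1) would give $\tau(t)\le2^ps_{pq}\le\kappa s_n$. So the policy lost more than $\lambda_n$ in one of the preceding $2pn$ rounds.

Divide time into blocks of length $n$. The expected number of rounds with loss above $\lambda_n$ is at most $L_T/\lambda_n$. Hence the expected number of blocks containing a type-$n$ round is at most

$$kU_n(T/n+1)+2p+(2p+1)L_T/\lambda_n.$$

By Lemma 2, the type-$n$ rounds of one block cost at most $C\Lambda^2s_n$. After multiplying and summing over $n$, the terms involving $L_T$ total at most $CL_T/C_1$, where $C$ does not depend on $C_1$. Choose $C_1$ so that this is at most $L_T/2$, and move it to the left side. Dividing by $T$ and using Lemma 1(d) finishes the proof. ∎

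**Step 2: A cap that dominates second differences.**

**Lemma 4.** *For each $n$, there is a random variable $H$ in the closed real linear span of $X$, with $\mathbb EH^2\le C$, for which $h(t)=\mathbb E[HX(t)]$ and $\chi(t)=h(0)-h(t)$ have the following properties.*

(a) *$\chi$ is even and nonnegative, and $\chi(t+u)\le2\chi(t)+2\chi(u)$.*

(b) *$\|X(0)-2X(-q)+X(-2q)\|_2\le C(\chi(q)+s_n)$ for $1\le q\le2n$.*

(c) *There is $x:\mathbb Z\to\mathbb R^{4p+1}$ with $|x(t)-x(u)|^2\asymp\chi(t-u)$ whenever $|t-u|\le2n$.*

The proof is in Appendix C. Subtracting a multiple of $\chi(\cdot-a)$ from a path lowers it everywhere except near the times that resonate with $a$. Part (b) says that this effect can be made larger than the curvature of the path along every progression.

**Step 3: From exposed rounds to near-records.** Define

$$E_n=\Big\{\exists\,t\in(n,2n]:\ \big|\max_{1\le u\le t}Y(u)\big|\le2\lambda_n\Big\},\qquad W_n=\mathbb P(E_n,\ |m_1|\le1/4).$$

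An exposed arm may have clearly led in half of the recent rounds. On $E_n$ it has not clearly led in any round of $[1,t]$. The next result shows that the first event is nevertheless not much more likely than the second.

**Proposition 1.** *For every admissible $n$, $U_n\lesssim W_n+\sigma^4$.*

*Proof.* Write $\lambda=\lambda_n$, and apply (F2) on the window $(-2pn,2n]$. Define the forecast lead

$$F_{Z,m}(u)=m_1+\langle v_u,Z_1\rangle-\max_{j\ge2}\{m_j+\langle v_u,Z_j\rangle\}.$$

We have $n\le\sigma^{-2}$. By Lemmas 1(b) and 4(b) and a union bound, the following hold outside an event of probability $C\sigma^4$, for all arms, all times in the window and all $q\le2n$:

$$|Z_i|,|m_i|\le C\Lambda,\quad|\xi_i(u)|\le\lambda/2,\quad|X_i(u)-2X_i(u-q)+X_i(u-2q)|\le C\beta(\chi(q)+s_n).\tag{2}$$

*(i) Raising the competitors.* Assume (2), and let $t\in(n,2n]$ be exposed. Put $D_j=R_1-R_j$ for $j\ge2$. If $D_j(t)<\lambda$, let $d_j=0$. Otherwise let $d_j$ be the largest number $\lambda(1+1/p)^r$, with $r\ge0$ an integer, that is at most $D_j(t)$. The vector $d=(0,d_2,\dots,d_k)$ has entries at most $C\Lambda$ and lies in a fixed set of size at most $C\Lambda^k$. By construction,

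$$\big|\min_j(D_j(t)-d_j)\big|\le\lambda,\qquad(1-1/l)D_j(t)\le d_j+\lambda\quad(1\le l\le p).\tag{3}$$

Given $q\le2n$, exposure provides $l\le p$ and $j$ with $D_j(t-lq)\le\lambda$. Compare the sequence $D_j(t),D_j(t-q),\dots,D_j(t-lq)$ with the linear interpolation of its endpoints. Its second differences are bounded by (2), so

$$D_j(t-q)\le(1-1/l)D_j(t)+\lambda/l+C\beta(\chi(q)+s_n).$$

Combining this with (3) and the bound on $\xi$ gives

$$F_{Z,m+d}(t)\ge-2\lambda,\qquad F_{Z,m+d}(u)\le C\beta(\lambda+\chi(t-u))\quad(1\le u\le t).\tag{4}$$

Let $\mathcal N$ be a maximal set of times in $(n,2n]$ with $\chi(a-a')>\lambda$ for all distinct $a,a'\in\mathcal N$. Every $t\in(n,2n]$ then has $\chi(t-a)\le\lambda$ for some $a\in\mathcal N$. Let $K=C\beta\ge1$, with $C$ large. For $a\in\mathcal N$, let $\mathcal S_a\subset\mathbb R^{k(p+1)}$ consist of the points $(Z,m)$ with all $|Z_i|,|m_i|\le C\Lambda$ for which some $t\in(n,2n]$ satisfies

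$$\chi(t-a)\le\lambda,\qquad F_{Z,m}(t)\ge-2\lambda,\qquad F_{Z,m}(u)\le K(\lambda+\chi(u-a))\quad(1\le u\le t).$$

By (4) and Lemma 4(a), the point $(Z,m+d)$ lies in some $\mathcal S_a$. The density of $(Z,m)$ is at most $1$. Summing over $d$ and $a$ gives

$$U_n\le C\sigma^4+C\Lambda^k\sum_{a\in\mathcal N}\operatorname{vol}(\mathcal S_a).\tag{5}$$

*(ii) Adding the cap.* Let $H_a$ be the variable of Lemma 4 for arm 1, shifted in time by $a$. Put $b_a=\mathbb E[H_aZ_1]$. Then $|b_a|\le C$ and, on the window,

$$\langle v_u,b_a\rangle=h(u-a)-\mathbb E[H_a\xi_1(u)]=h(0)-\chi(u-a)+O(s_n).$$

Let $\mathcal S_a'$ be the translate of $\mathcal S_a$ obtained by adding $2Kb_a$ to $Z_1$ and $-2Kh(0)$ to $m_1$. This translation changes $F(u)$ by $-2K\chi(u-a)+O(Ks_n)$. So each point of $\mathcal S_a'$ has a witness $t\in(n,2n]$ with

$$\chi(t-a)\le\lambda,\qquad F(t)\ge-CK\lambda,\qquad F(u)\le CK\lambda-K\chi(u-a)\quad(1\le u\le t).\tag{6}$$

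*(iii) The translates have bounded overlap.* Suppose a point lies in $\mathcal S_a'$ and $\mathcal S_{a'}'$, with witnesses $t$ and $t'$. By symmetry, assume $t'\le t$. Then (6) gives

$$-CK\lambda\le F(t')\le CK\lambda-K\chi(t'-a).$$

Hence $\chi(t'-a)\le C\lambda$, and so $\chi(a-a')\le C\lambda$. If $a\ne a'$, we also have $\chi(a-a')>\lambda$. By Lemma 4(c), the vectors $x(a)$ for the sets containing the point have pairwise distances between $c\sqrt\lambda$ and $C\sqrt\lambda$. At most $C$ such vectors fit in $\mathbb R^{4p+1}$. Therefore

$$\sum_a\operatorname{vol}(\mathcal S_a)\le C\operatorname{vol}\Big(\bigcup_a\mathcal S_a'\Big).\tag{7}$$

*(iv) Shrinking.* The function $F$ is positively homogeneous in $(Z,m)$. Let $\varepsilon=1/(C\Lambda)$ with $C$ large, and put $\mathcal S=\varepsilon\bigcup_a\mathcal S_a'$. Each point of $\mathcal S$ has all $|Z_i|,|m_i|\le1/4$. By (6), it also has $|\max_{1\le u\le t}F(u)|\le\lambda$ for some $t\in(n,2n]$.

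The density of $(Z,m)$ is at least $c$ on $\mathcal S$. Independently, all $|\xi_i(u)|\le\lambda/2$ with probability at least $1/2$. These two events together imply $E_n$, so

$$W_n\ge c\,\varepsilon^{k(p+1)}\operatorname{vol}\Big(\bigcup_a\mathcal S_a'\Big).$$

With (5) and (7), this gives $U_n\le C\sigma^4+C\Lambda^{k(p+2)}W_n$. ∎

**Step 4: From near-records to comebacks.** Define

$$M_n=\Big(Y^\circ(0)-\max_{1\le q\le n}Y^\circ(-q)\Big)_+,\qquad\gamma_n=\mathbb E\big[\min\{M_n,s_n\}\,\mathbf 1\{|Y^\circ(0)|\le1/2\}\big].$$

**Lemma 5.** *For every admissible $n$, $s_n+W_n\lesssim n\gamma_n$ and $s_n\gamma_n\le10\,\Gamma$.*

The proof is in Appendix C. Combining (1), Proposition 1, Lemma 5 and Lemma 1(d) yields

$$\Psi\lesssim\sigma^2+\max_ns_n\gamma_n\lesssim\Gamma.\tag{8}$$

Theorem 2 now follows from Lemma 3. ∎

## 7 A Case Study on Seasonal and Cyclical Demand

We now compute $\Gamma$. By Corollary 1, this gives the optimal regret of every AR model below. The proofs are in Appendix D. Let

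$$\Gamma_0=\sup_{n\ge1}s_n^2/n$$

be the fastest average rate at which forecast variance accumulates.

**Exact seasons.**

**Theorem 3.**

(a) *Every process satisfies $\Gamma\gtrsim\Gamma_0$.*

(b) *Suppose there is an integer $P\ge1$ with $z_j^P\in[0,1)$ for all $j$. Then $\Gamma\approx\Gamma_0$, with constants that also depend on $P$. In particular, $\phi(x)=(1-\alpha x^P)^d$ with $0<\alpha<1$ and $\vartheta=1$ has $\Gamma\approx\sigma^{2/(2d-1)}$.*

(c) *The supremum of $\mathrm{Reg}^\star$ over AR-$p$ processes with a given $\sigma$ is $\approx\sigma^{2/(2p-1)}$.*

Part (b) covers products of damped ordinary and seasonal differences, with arbitrary moving-average terms. It also covers the dynamics of the tourism model of Chen et al. (2023), $\phi(x)=1-0.32x^2-0.6x^4$, with $P=4$.

**Cycles.** When the period is not exact, $\Gamma$ can exceed $\Gamma_0$ by a power of $1/\sigma$.

**Theorem 4.** *Let $\phi(x)=1-2\alpha\cos(\theta)x+\alpha^2x^2$ and $\vartheta=1$, with $0<\alpha<1$ and $\theta\in[\pi/6,5\pi/6]$. Let $q_0<q_1<\cdots$ be the denominators of the continued fraction convergents of $\theta/2\pi$. If the sequence is finite, append $\infty$. Then*

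$$\mathrm{Reg}^\star\approx\sigma^2+\max_j\ \min\left\{\frac{\sigma}{q_j^{\,\nu}\sqrt{q_{j+1}}},\ \frac{\sigma^2q_{j+1}}{q_j}\right\},\qquad\nu=\begin{cases}2,&k=2,\\1,&k\ge3.\end{cases}$$

Each term is at most $\sigma^{4/3}$, and $\theta=\pi/2$ gives $\sigma^2$. Now take $\theta=\pi/2+\sigma^a$ with $2/3\le a\le2$. For small $\sigma$, the convergent $1/4$ is followed by a denominator of order $\sigma^{-a}$, and the regret is $\approx\sigma^{1+a/2}$. Thus every exponent between $4/3$ and $2$ occurs at frequencies tending to the quarterly one.

## 8 Conclusion and Future Directions

The cost of tracking the best arm under AR rewards of any order is the cost of its narrow comebacks, and optimism attains this cost up to logarithms. Three questions remain open. The first is the sharp dependence on $k$ and $p$, since the volume argument loses a logarithm per dimension. The second is the optimal regret for each fixed vector of mean levels. The third concerns arms with different coefficients, where one arm may be unpredictable over a window on which another is nearly deterministic.

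## Appendix A: Missing Proof of Section 2

**Proof of Lemma 1.**

(a) We have $Q(B)X(t)=(Q\vartheta/\phi)(B)\epsilon(t)$, and $Q\vartheta/\phi$ is a polynomial of degree less than $N=\sum_jq_j$. So $Q(B)X(t)$ equals its projection onto the innovations with times in $(t-N,t]$. The projection of each $X(t-u)$, $u\ge0$, has norm at most $s_N$. The absolute values of the coefficients of $Q$ sum to at most $2^p$.

(b) Let $n\ge p$, and take all $q_j=q=\lfloor n/p\rfloor$. Project onto the innovations with times in $(t-n-q,t-n]$. The projection of $Q(B)X(t)$ vanishes. That of $X(t)$ has squared norm $s_{n+q}^2-s_n^2$, and that of $X(t-lq)$, $l\ge1$, has norm at most $s_n$. Hence $s_{n+q}^2\le(1+4^p)s_n^2$. Since $q\ge n/(2p)$, iterating $2p$ times proves the claim. For $n<p$, use $s_{2p}\le C\sigma$, which holds because the coefficients of $\phi$ and $\vartheta$ are bounded.

(c) For $0\le\rho\le1$, we have $|1-\rho e^{iy}|\ge|1-e^{iy}|/2$. For $1/n\le y\le\pi$, the average of $\cos(qy)$ over $1\le q\le7n$ is at most $\pi/(7ny)<1/2$. So if $\delta(\omega)>1/n$, the average of $|1-z_j^qe^{-iq\omega}|^2$ is at least $1/4$ for every $j$. Square (a) and average over independent uniform $q_1,\dots,q_p\le7n$. This gives $4^{-p}\mu\{\delta>1/n\}\le4^ps_{7pn}^2$. Now apply (b).

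(d) The innovations at time $t$ are independent of $I_t$ and of the $r_i(t)$. So the difference equals $\mathbb E[\max_iR_i(t)-R_{i^\star}(t)]$, where $i^\star$ maximizes $r_i(t)$. The integrand lies between $0$ and

$$\sum_{i\ne j}|\epsilon_i-\epsilon_j|\,\mathbf 1\{|r_i-r_j|\le|\epsilon_i-\epsilon_j|\}.$$

Integrating over the levels bounds its mean by $C\sigma^2$. Finally,

$$\Gamma\ge\sigma\,\mathbb P(0\le Y(0)\le\sigma)\ge\frac{\sigma^2}{10}\,\mathbb P(|Y^\circ(0)|\le1/2)\ge c\sigma^2.\qquad∎$$

## Appendix B: Missing Proof of Section 3

**Lemma 6.** *Let $V$ be Gaussian with standard deviation $\tau\ge b\eta$, where $b\ge1$ and $\eta>0$. Then*

$$\min\{\mathbb EV_+,\mathbb EV_-\}\ge c\eta\big(\mathbb P(|V|\le\eta)-e^{-b^2/2}\big).$$

*Proof.* If $|\mathbb EV|>b\tau+\eta$, the right side is nonpositive. Otherwise the log-density varies by at most $4\eta(b\tau+3\eta)/\tau^2\le16$ on $[-2\eta,2\eta]$. Then $[\eta,2\eta]$ and $[-2\eta,-\eta]$ each have probability at least $c\,\mathbb P(|V|\le\eta)$. ∎

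**Proof of Theorem 1.** In Steps 1 and 2 we may assume that $\sigma$ is small, since otherwise $\sigma^2\ge c\Gamma$.

**Step 1: Bounding $\Gamma$.** By symmetry, it suffices to count comebacks of arm 1. Those with $G\le2$ contribute at most $Cs_2^2\le C\sigma^2$. Those with $G>4n_\star$ contribute at most $C/n_\star$, because they are more than $4n_\star$ rounds apart.

Consider comebacks with $2n<G\le4n$ and margin at most $s_G$. The block $(n,2n]$ contains at most one. If it contains one, that round is exposed and $E_n$ holds, because $s_{4n}\le\lambda_n$. By stationarity,

$$\Gamma\lesssim\sigma^2+1/n_\star+\sum_n\frac{s_n}n\min\{U_n,\mathbb P(E_n)\}.\tag{9}$$

The right side is at most $\Psi$. By (8), $\Gamma\lesssim\sigma^2+\max_ns_n\gamma_n$.

**Step 2: Every policy pays $s_n\gamma_n$.** Fix an admissible $n$ and let $\eta=s_n/\beta$. For $t>n$, define

$$\mathcal B_t=\{Y(t-q)<-\eta\text{ for }1\le q\le n,\ \ -\eta\le Y(t)\le0\}.$$

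Given $Y^\circ$, this holds for an interval of values of $m_1$ with left endpoint $-\eta-Y^\circ(t)$. Its length is the time shift of $\min\{M_n,\eta\}$. The interval lies in $[-1,1]$ when $|Y^\circ(t)|\le1/2$. Thus $\mathbb P(\mathcal B_t)\ge\gamma_n/(10\beta)$.

Let $\mathcal C_t$ be the event that arm 1 is pulled at some $u\in[t-n,t-1]$. On $\mathcal B_t\cap\mathcal C_t$ we have $L(u)>\eta$. Also, $t$ is the first time after $u$ with $Y\ge-\eta$, so each $u$ is charged at most once. With $L_T=\sum_{t\le T}\mathbb EL(t)$, this gives

$$\eta\sum_{n<t\le T}\mathbb P(\mathcal B_t\cap\mathcal C_t)\le L_T.$$

On $\mathcal C_t^c$, condition on $m$, the history, the seed and the complete paths of the other arms. Then $Y(t)$ is Gaussian with standard deviation at least $s_n$, even if pulls reveal entire pasts. The loss is at least $Y(t)_-$ if $I_t=1$, and at least $Y(t)_+$ otherwise. Lemma 6 with $b=\beta$ gives

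$$\mathbb EL(t)\ge c\eta\big(\mathbb P(\mathcal B_t\cap\mathcal C_t^c)-\sigma^8\big).$$

Adding the two bounds and using Lemma 1(d) gives $s_n\gamma_n\lesssim\mathrm{Reg}_{\mathcal A}+\sigma^2$. With Step 1, this proves the first two assertions.

**Step 3: The AR-$p$ case.** It remains to prove $\mathrm{Reg}_{\mathcal A}\gtrsim\sigma^2$. Write $r_i(t)=m_i+\sum_j\alpha_jX_i(t-j)$. The sum has variance $1-\sigma^2\ge3/4$, so $|\alpha_l|\ge1/(2p)$ for some $l$. Given all other values before time $t$, the variance of $X_i(t-l)$ is

$$\frac{\sigma^2}{1+\sum_{j<l}\alpha_j^2}\ge4^{-p}\sigma^2.$$

So whenever $I_{t-l}\ne i$, the posterior standard deviation of $r_i(t)$ is at least $c_1\sigma$, where $c_1=2^{-p}/(2p)$.

Let $b=C\sqrt\Lambda$, $\eta=c_1\sigma/b$ and $y_i=r_i(t)-\max_{j\ne i}r_j(t)$. With probability at least $c$, the value $r_2(t)$ is the largest of $r_2(t),\dots,r_k(t)$ and lies within $1/2$ of $r_1(t)-m_1$. Integrating over $m_1$ gives $\mathbb P(|y_1|\le\eta,\ |y_2|\le\eta)\ge c\eta$.

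At least one of arms 1 and 2 was not pulled at time $t-l$. Apply Lemma 6 to $y_i$ on $\{I_{t-l}\ne i\}$, conditioning as in Step 2, and add over $i=1,2$. For $t>l$, we obtain

$$2\,\mathbb E\,\mathrm{reg}(t)\ge c\eta\big(c\eta-2e^{-b^2/2}\big).$$

If the constant in $b$ is large enough, the right side is $\gtrsim\sigma^2$. ∎

## Appendix C: Missing Proofs of Section 6

**Proof of Lemma 2.** Let $N=\lfloor p\log_2(1+\sigma^{-2})\rfloor+1$, $\kappa=\sqrt{2N}$ and $\eta^2=Ns_n^2$. Suppose one arm is pulled at times $t_1<\dots<t_N$ in the window, each time with posterior variance above $2\eta^2$. Use (F2), and set $A_j=I+\eta^{-2}\sum_{l\le j}v_{t_l}v_{t_l}^\top$.

The posterior variance at $t_j$ is at most the squared error of any linear predictor $\sum_{l<j}x_lX(t_l)$. Since $(1+\|x\|_1)^2\le N(1+|x|^2)$, it is at most

$$\min_x\Big\{\Big|v_{t_j}-\sum_{l<j}x_lv_{t_l}\Big|^2+\eta^2(1+|x|^2)\Big\}=v_{t_j}^\top A_{j-1}^{-1}v_{t_j}+\eta^2.$$

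Hence $\det A_j\ge2\det A_{j-1}$. It follows that

$$2^N\le\det A_N\le(1+N/\eta^2)^p\le(1+\sigma^{-2})^p,$$

a contradiction. So each arm has fewer than $N$ such pulls. ∎

**Proof of Lemma 4.** Let $\Theta$ consist of $0$ and the arguments of all nonzero $z_j$ and $\zeta_j$. It is symmetric and has at most $2p$ points. Let $\delta(\omega)$ be the distance to $\Theta$. Let $J_\theta$ be the arc of frequencies that are nearest to $\theta\in\Theta$ and have $\delta\le1/n$, and let $J=\bigcup_\theta J_\theta$. Set

$$A_\theta=\mu(J_\theta)^{1/2},\qquad A=\Big(\int_J\delta^4\,d\mu\Big)^{1/2},\qquad w=\sum_\theta\mathbf 1_{J_\theta}\Big(\frac1{A_\theta}+\frac{\delta^2}A\Big).$$

The function $w$ is even almost everywhere, and $\int w^2d\mu\le4p+2$. Under the spectral isometry it corresponds to a real variable $H$ with $\mathbb EH^2\le C$ and

$$\chi(q)=\frac12\int|e^{iq\omega}-1|^2w\,d\mu.$$

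This proves (a). We claim that, for $|q|\le2n$,

$$\chi(q)\asymp\tilde\chi(q):=\sum_\theta A_\theta|e^{iq\theta}-1|^2+Aq^2.\tag{10}$$

The definition of $w$ and Cauchy–Schwarz give $\int_{J_\theta}w\,d\mu\asymp A_\theta$ and $\int\delta^2w\,d\mu\asymp A$. On $J_\theta$ we have $|e^{iq\omega}-e^{iq\theta}|\le|q|\delta$. The triangle inequality therefore gives $\chi\le C\tilde\chi$ and $\tilde\chi\le C(\chi+Aq^2)$. It remains to show $Aq^2\le C\chi(q)$.

For $\omega\in J_\theta$, let $\omega'\in J_\theta$ be the midpoint of $\omega$ and $\theta$. For $0<|z|\le1$,

$$|e^{i\omega}-z|\asymp1-|z|+\operatorname{dist}(\omega,\arg z).$$

Moving from $\omega$ to $\omega'$ changes the distance to any point of $\Theta$ by a factor in $[1/2,3/2]$. The spectral density is proportional to $|\vartheta/\phi|^2$, so its values at $\omega$ and $\omega'$ are comparable. Also $w(\omega)\le4w(\omega')$. Since $|q|\delta/2\le1$,

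$$|q|\delta(\omega)/\pi\le|e^{iq\omega}-e^{iq\omega'}|\le|e^{iq\omega}-1|+|e^{iq\omega'}-1|.$$

Square this, integrate against $w\,d\mu$, and change variables to $\omega'$ in the last term. We obtain $Aq^2\le C\chi(q)$, which proves (10).

Part (c) follows by taking $x(t)=\big((\sqrt{A_\theta}\,e^{it\theta})_\theta,\sqrt A\,t\big)$. For (b), the squared norm equals

$$\int|e^{iq\omega}-1|^4d\mu\le8\sum_\theta A_\theta^2|e^{iq\theta}-1|^4+8A^2q^4+16\mu(J^c)\le8\tilde\chi(q)^2+Cs_n^2,$$

where the last step uses Lemma 1(c). ∎

**Proof of Lemma 5.** We use Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017). It states that if $V\in\mathbb R^n$ is centered Gaussian with all coordinate variances at least $s^2$, then for all $y\in\mathbb R^n$ and $\eta>0$,

$$\mathbb P(V\le y+\eta\mathbf 1)-\mathbb P(V\le y)\le(\eta/s)\big(\sqrt{2\log n}+2\big).$$

Let $S(t)=\max_{1\le u\le t}Y^\circ(u)$, and define

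$$\Sigma=\sum_{t=n+1}^{3n}\min\{S(t)-S(t-1),\,s_n\}\,\mathbf 1\{|S(t)|\le1/2\}.$$

If $S$ increases at $t>n$, then $S(t)=Y^\circ(t)$, and the increase is at most the margin over the last $n$ values. So $\mathbb E\Sigma\le2n\gamma_n$.

*Bound on $s_n$.* Let $\mathcal O$ be the event that $|Y^\circ|\le1/2$ on $[1,3n]$. Apply (F2) on this window. The event holds if all $|Z_i|,|m_i|\le1/10$ and all $|\xi_i(u)|\le\lambda_n/2$. Thus $\mathbb P(\mathcal O)\ge c_0$ for a constant $c_0>0$.

Let $S'=\max_{2n<u\le3n}Y^\circ(u)$. Condition on the other arms, including their levels, and on the innovations of arm 1 up to time $n$. This fixes $S(n)$, and $S'$ becomes a maximum of $n$ jointly Gaussian variables with variances at least $s_n^2$. For $\eta=cs_n/\sqrt\Lambda$ with $c$ small, Nazarov's inequality gives $\mathbb P(|S'-S(n)|\le\eta)\le c_0/2$.

Scalar stationary Gaussian processes are reversible. Reversing $[1,3n]$ preserves $\mathcal O$ and exchanges $S'$ with $S(n)$. Hence $\mathbb P(\mathcal O,\ S'-S(n)>\eta)\ge c_0/4$. On this event $\Sigma\ge\eta$, so $s_n\lesssim n\gamma_n$.

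*Bound on $W_n$.* If $E_n$ holds and $|m_1|\le1/4$, then $-m_1$ is within $2\lambda_n$ of the set $\{S(t):n<t\le2n\}\cap[-1/2,1/2]$. Each gap between consecutive points of this set is a single increment of $S$. So its $2\lambda_n$-neighborhood has length at most $4\lambda_n(1+\Sigma/s_n)$. Integrating over $m_1$ gives $W_n\lesssim s_n+n\gamma_n\lesssim n\gamma_n$.

*Comparison with $\Gamma$.* Suppose $|Y^\circ(0)|\le1/2$ and $0\le m_1+Y^\circ(0)<\min\{M_n,s_n\}$. Then $|m_1|\le1$, arm 1 leads at time $0$ by at most $s_n$, and $G>n$. This event has probability at least $\gamma_n/10$. So $\Gamma\ge s_n\gamma_n/10$. ∎

## Appendix D: Missing Proofs of Section 7

We may again assume that $\sigma$ is small, since otherwise all the quantities compared lie between positive constants. By (1), (9) and Lemma 5,

$$\max_n\frac{s_nW_n}n\lesssim\Gamma\lesssim\Gamma_0+\max_n\frac{s_n\mathbb P(E_n)}n.\tag{11}$$

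For $\delta$ as in Lemma 1(c), splitting the range of $\delta$ dyadically gives

$$\int\min\{4,q^2\delta^2\}\,d\mu\le C\sum_{r\ge0}4^{-r}s_{2^rq}^2\le Cq\Gamma_0.\tag{12}$$

**Proof of Theorem 3.**

(a) Lemma 5 gives $s_n^2/n\lesssim\Gamma$ for admissible $n$, and Lemma 1(b) extends this to all $n\le n_\star$. For larger $n$, we have $s_n^2/n\le1/n_\star\lesssim\Gamma$ by (8).

(b) Let $\delta$ be the distance to the multiples of $2\pi/P$. If $P$ divides $q$, then (12) gives $\mathbb E(X(q)-X(0))^2\le Cq\Gamma_0$. So, outside an event of probability $C\sigma^4$, every $Y^\circ(u)$ with $1\le u\le2n$ lies within $C\beta\sqrt{n\Gamma_0}$ of one of $Y^\circ(1),\dots,Y^\circ(P)$. Integrating over $m_1$ and using $s_n\le\sqrt{n\Gamma_0}$ gives $\mathbb P(E_n)\lesssim\sqrt{n\Gamma_0}$. Now (11) gives $\Gamma\lesssim\Gamma_0$.

In the example, the nonzero coefficients are $\psi_{Pj}=\binom{j+d-1}{d-1}\alpha^j$. The normalization gives $\sigma^2\asymp(1-\alpha)^{2d-1}$ and $s_n^2\asymp\min\{1,\sigma^2n^{2d-1}\}$. Hence $\Gamma_0\asymp\sigma^{2/(2d-1)}$.

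(c) The lower bound is the example with $P=1$ and $d=p$. For $p=1$, the upper bound follows from (b) with $P=2$, since $\Gamma_0=\sigma^2$. For $p\ge2$, use $|\psi_j|\le C(j+1)^{p-1}$ and $\mathbb P(G\ge n)\le k/n$ to obtain

$$\Gamma\le\mathbb Es_G\le C\sum_{r\ge0}2^{-r}\min\{1,\sigma2^{r(p-1/2)}\}\le C\sigma^{2/(2p-1)}.\qquad∎$$

**Proof of Theorem 4.**

**Step 1: Reduction to a rotation.** Here $\psi_j=\alpha^j\sin((j+1)\theta)/\sin\theta$. Since $\sin^2x+\sin^2(x+\theta)\ge1-|\cos\theta|\ge c$, we have $1-\alpha\asymp\sigma^2$ and $s_n\asymp\min\{1,\sigma\sqrt n\}$. So $\Gamma_0\asymp\sigma^2$ and $n_\star\approx\sigma^{-2}$.

Let $N_i,N_i'$ be the variables of arm $i$ with spectral functions $1$ and $\sqrt{-1}\operatorname{sgn}\omega$. They are independent standard normals. By (12), with $\delta$ the distance to $\pm\theta$,

$$\|X_i(u)-N_i\cos\theta u-N_i'\sin\theta u\|_2\le C\sigma\sqrt u.$$

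Define, on the circle,

$$y(x)=\min_{j\ge2}\{(N_1-N_j)\cos x+(N_1'-N_j')\sin x-m_j\}.$$

This function is independent of $m_1$, and its law is rotation invariant. For admissible $n$, we have $|Y^\circ(u)-y(\theta u)|\le\lambda_n$ on $[1,2n]$, outside an event of probability $C\sigma^4$.

Let $\mathcal V=\{\max_{1\le u\le t}y(\theta u):n<t\le2n\}$, and let $\ell(r)$ be the length of its $r$-neighborhood. Integrating over $m_1$ gives

$$\mathbb P(E_n)\le\mathbb E\ell(3\lambda_n)+C\sigma^4,\qquad W_n\ge\tfrac1{10}\mathbb E\big[\ell(\lambda_n);\ \sup|y|\le\tfrac1{10}\big]-C\sigma^4.\tag{13}$$

For consecutive denominators $q<q'$, write $\theta=2\pi a/q+\eta$, where $a/q$ is the convergent. The standard bounds on convergents give $\pi/(qq')\le|\eta|\le2\pi/(qq')$. The points $\theta u$, $1\le u\le2n$, form *clusters*, one for each residue class modulo $q$. Each cluster drifts away from a multiple of $2\pi/q$, in the direction of $\eta$, by at most $2n|\eta|$.

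**Step 2: Upper bound.** Given an admissible $n$, choose the denominators with $q\le n<q'$. Each cluster has at most $3n/q$ points and length at most $4\pi n/(qq')\le4\pi/q$. Every arc of length $6\pi/q$ contains some $\theta u$ with $1\le u\le q$.

Two distinct shifted sinusoids of the same frequency cross at most twice, so $y$ has at most $C$ turning points. Suppose $\theta u$ is farther than $6\pi/q$ from all of them. Moving uphill, we meet some $\theta u'$ with $u'\le q$ and $y(\theta u')\ge y(\theta u)$. Hence every element of $\mathcal V$, except possibly $\max_{u\le n}y(\theta u)$, comes from one of at most $C$ clusters near turning points.

The Lipschitz constant $A$ of $y$ has bounded mean. If $k=2$, then $y$ is a single shifted sinusoid, and its slope on these clusters is at most $CA/q$. So for every $k$, the slope there is at most $CAq^{1-\nu}$. Bound each cluster either by its range of values or by its number of points. This gives

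$$\mathbb P(E_n)\lesssim s_n+\min\Big\{\frac n{q^\nu q'},\ \frac{ns_n}q\Big\}.$$

Insert this in (11) and use $s_n\le C\sigma\sqrt{q'}$. If $q'=\infty$, the minimum is zero. The upper bound follows.

**Step 3: Lower bound.** With probability at least $c$, we have $\sup|y|\le1/10$ and $y$ has a maximizer $x_0$ with the following shape. Writing $r=\operatorname{dist}(x,x_0)$,

* $cr^\nu\le y(x_0)-y(x)\le Cr^\nu$ for all $x$;
* for $0<r\le c$, the function increases toward $x_0$ with slope at least $cr^{\nu-1}$.

For $k=2$, take a sinusoid with amplitude near $1/20$ and a small offset. For $k\ge3$, take parameters close to those giving $y(x)=\frac1{20}\min\{\cos(x-\pi/4),\cos(x+\pi/4)\}$, with any further arms strictly lower. The two sinusoids cross transversally at the maximum, so the shape persists under small perturbations. By rotation invariance, $x_0$ is uniform given the shape event.

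Fix finite consecutive denominators $q<q'$ and a small constant $c'$. Let $n$ be the largest power of two with $2n|\eta|\le c'/q$, so that $n\asymp q'$. If no such $n\ge2q$ exists, then $q'\le Cq$, and the term in the theorem is at most $C\sigma^2$. If $n$ is not admissible, then $q'\gtrsim\sigma^{-2}$, and the term is $\lesssim\sigma^2$. Both cases are covered by $\Gamma\ge c\sigma^2$.

Otherwise, with conditional probability $c'/(2\pi)$, the point $x_0$ lies between $2c'/q$ and $3c'/q$ beyond a multiple of $2\pi/q$, in the direction of $\eta$. The corresponding cluster then moves toward $x_0$, at distances between $c'/q$ and $3c'/q$. All other clusters stay at distance at least $\pi/q$, so their values are lower if $c'$ is small.

This cluster is visited at least $n/(2q)$ times during $(n,2n]$. Each visit raises the running maximum by at least $cq^{1-\nu}/q'$. Thus

$$\ell(\lambda_n)\ge c\,\frac nq\min\Big\{\frac{q^{1-\nu}}{q'},\ s_n\Big\}.$$

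By (11), (13) and $\Gamma\ge c\sigma^2$,

$$\Gamma\gtrsim\min\Big\{\frac{s_n}{q^\nu q'},\ \frac{s_n^2}q\Big\}.$$

Since $s_n\asymp\sigma\sqrt{q'}$, this is the required term. Corollary 1 completes the proof. ∎
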